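\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mS}{\mu_{\mathrm{SS}}}
\newcommand{\mB}{\mu_{\mathrm{Bz}}}
\newcommand{\mD}{\mu_{\mathrm{DP}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{How Far Power Indices Can Disagree on Concentration\\ in Proper Weighted Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The concentration of power in a voting game can be measured by the sum of squared power shares. The Shapley-Shubik, Banzhaf, and Deegan-Packel indices give three such measures, $\mS$, $\mB$, and $\mD$, which need not agree. We determine how far they can disagree in proper weighted voting games with dispersed power.

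We first show that $\mD\le144\,\mS$ in every proper weighted game. We then characterize the limit points $(x,y)$ of $(\mD/\mS,\ \mB/\mS)$ along sequences of proper weighted games with $\mS\to0$. They are exactly the points with $0\le x\le4$ and $0\le y\le\Psi(x)$, where $\Psi$ is an explicit function involving a Gaussian integral. If, in addition, the ratio between the largest and the smallest weight stays bounded, then asymptotically $\mD\le\mB\le\mS$. This is the order observed in the United Nations Security Council.
\end{abstract}

\section{Introduction}\label{SEC_INTRO}

Parliaments, shareholder meetings, and international organizations often decide by weighted voting. Their rules are usually \emph{proper}: two disjoint coalitions cannot both win. A power index converts such a rule into a vector of power shares, and the Herfindahl-Hirschman (HH) index of this vector, the sum of its squared entries, describes how concentrated power is. Dumont and Caulier (2005) apply this construction to the Banzhaf index, Petr\'oczy and Csat\'o (2024) apply it to the Shapley-Shubik index, and Abe (2026) characterizes the Deegan-Packel version axiomatically. We write $\mB$, $\mS$, and $\mD$ for the three measures.

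The starting point of Abe (2026) is that the indices give very different pictures of the United Nations Security Council (UNSC). He observes that each side in a debate about a voting rule can therefore select the index that suits it. This raises the following question: How much can be gained by such a selection? In other words, which values can the three measures take in one and the same game?

Earlier comparisons address other questions. Saari and Sieberg (2001) and Diffo Lambo and Moulen (2002) study when different indices rank the players in the same way. Neyman (1982) and Kurz (2018) study the distance between a single index and the weights. The closest work is Gafni et al.\ (2021). They bound the aggregate Shapley-Shubik and Deegan-Packel power of large players by a constant multiple of their vote share, and show that no such bound exists for the Banzhaf index. We are not aware of an earlier inequality among the three measures that is independent of the number of players.

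This paper answers the question for proper weighted games in which Shapley-Shubik power is dispersed. For $0<x\le4$, let
\[
\Psi(x)=x+x\,e^{4/x-1}\left(\int_0^{\sqrt{4/x-1}}e^{-t^2/2}\,dt\right)^2,
\]
and let $\Psi(0)=\infty$. Our main result, Proposition \ref{PROP_MAIN}, states that the limit points of $(\mD/\mS,\ \mB/\mS)$ along sequences of proper weighted games with $\mS\to0$ form exactly the region
\[
\mathcal R=\{(x,y)\mid 0\le x\le4,\ 0\le y\le\Psi(x)\}.
\]
No further assumption is made on the weights or the quota.

The region has three features. First, both the Deegan-Packel and the Banzhaf index can make concentration look arbitrarily smaller than the Shapley-Shubik index does. Second, the Deegan-Packel index can make it look larger by a factor of at most four in the limit. Third, the Banzhaf index can make it look arbitrarily larger, but only in games where the Deegan-Packel index makes it look arbitrarily smaller. The function $\Psi$ gives the exact terms of this tradeoff.

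The three indices count different objects: orderings, swings, and minimal winning coalitions. We connect them through the size of a smallest winning coalition. A large value of $\mD$ forces this size to be small, so that a small group holds a majority of the weight. This group raises $\mS$, and the fluctuation of its votes limits the Banzhaf power of any single player.

Section \ref{SEC_PREL} contains the definitions. Section \ref{SEC_W} relates $\mS$ and $\mB$ to the weights. Section \ref{SEC_CHAR} proves the characterization and examines its assumptions. Section \ref{SEC_APL} treats games with comparable weights and the UNSC. Section \ref{SEC_CONC} concludes.

\section{Preliminaries}\label{SEC_PREL}

Let $(N,W)$ be a monotonic voting game, where $N$ is a finite set of players and $W$ is the set of winning coalitions, with $\emptyset\notin W$ and $N\in W$. Let $M(W)$ be the set of minimal winning coalitions. The game is \emph{proper} if $S\in W$ implies $N\setminus S\notin W$. It is \emph{weighted}, written $[q;w]$, if $W=\{S\mid w(S)\ge q\}$ for some $w\in\mathbb R^N_+$, where $w(S)=\sum_{i\in S}w_i$. We write $w_S$ for the restriction of $w$ to $S$.

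The Shapley-Shubik index $SS_i$ is the probability that $i$ is pivotal in a uniformly random order of the players. The Banzhaf index $Bz_i$ is the probability that $i$ decides the outcome when the others vote by fair coins. The Deegan-Packel index is $DP_i=|M(W)|^{-1}\sum_{S:\,i\in S\in M(W)}1/|S|$. For a nonzero vector $x\ge0$, let $H(x)=\|x\|_2^2/\|x\|_1^2$, and define
\[
\mS=H(SS),\qquad \mB=H(Bz),\qquad \mD=H(DP).
\]
Null players do not affect these measures, so we take all weights to be positive. For sequences of games we suppress the index of the sequence, and $\sim$ means that a ratio tends to one.

We use three properties of $H$.
\begin{itemize}
\item[(H1)] If $A$ indexes the $|A|\geq1$ largest entries of $x$, then $H(x)\le H(x_A)$.
\item[(H2)] If $x_i>0$ and $x'_i=f(x_i)>0$ for all $i$, where $f$ is nondecreasing and $f(t)/t$ is nonincreasing, then $H(x')\le H(x)$.
\item[(H3)] For sequences $x,x'\in\mathbb R^n_+$ with $nH(x)=O(1)$ and $\|x'-x\|_2=o(\|x\|_2)$, we have $H(x')\sim H(x)$.
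\end{itemize}
For (H1), every entry outside $A$ is at most $\|x_A\|_2^2/\|x_A\|_1$, so $\|x\|_2^2\le\|x\|_1\|x_A\|_2^2/\|x_A\|_1$. For (H2), rescale both vectors to have sum one. As $x_i$ increases, $x_i'-x_i$ passes from nonnegative to nonpositive values while $x'_i+x_i$ increases. Hence there is $c$ with $(x'_i-x_i)(x'_i+x_i-c)\le0$ for all $i$, and we sum over $i$. For (H3), note that $\|x'-x\|_1\le\sqrt n\,\|x'-x\|_2=o(\|x\|_1)$.

A coalition $S$ is \emph{blocking} if $N\setminus S\notin W$. The blocking coalitions form the dual game, which has the same Shapley-Shubik and Banzhaf indices. Consider a proper weighted game without a dictator. A coalition blocks if and only if its weight reaches the least weight $\beta$ of a blocking coalition. This remains true when every $w_i$ is replaced by $\min\{w_i,\beta\}$. After this replacement, we rescale so that $w(N)=1$ and call $(w,\beta)$ a \emph{reduced representation}. The dual game is $[\beta;w]$, and $S$ wins if and only if $w(S)>1-\beta$.

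Let $r$ be the size of a smallest winning coalition, and let $A$ consist of $r$ heaviest players. Then
\begin{equation}\label{eq_red}
\max_iw_i\le\min\{\beta,1-\beta\},\qquad w(A)>\max\{\tfrac12,1-\beta\},\qquad \beta\le\tfrac12+\tfrac12\max_iw_i.
\end{equation}
The first inequality holds because a winning singleton would be a dictator. The second holds because $A$ wins and $N\setminus A$ loses. For the third, choose $S$ with $|w(S)-\frac12|\le\frac12\max_iw_i$ and note that $S$ or $N\setminus S$ loses.

Finally, for $z\ge0$ and $u\ge1$, define
\[
G(z)=\int_0^ze^{(z^2-t^2)/2}\,dt,\qquad \Gamma(u)=1+G(\sqrt{u-1})^2,
\]
so that $\Psi(x)=x\Gamma(4/x)$. The ratio $G(z)/z=\int_0^1e^{z^2(1-t^2)/2}dt$ increases from $1$ to $\infty$. With $u=1+z^2$, it follows that
\begin{equation}\label{eq_gamma}
\frac{\Gamma(u)}{u}=1+\frac{z^2}{1+z^2}\left(\frac{G(z)^2}{z^2}-1\right)\quad\text{increases from $1$ to $\infty$.}
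\end{equation}
Hence $\Psi$ decreases continuously from $\infty$ to $\Psi(4)=4$.

\section{Concentration of power and concentration of weights}\label{SEC_W}

\subsection{The Shapley-Shubik index}

Consider a game $[\beta;w]$ with $w(N)=1$ and $0<\beta<1$. Let $\varphi$ be its Shapley-Shubik vector, and let $\sigma=\|w\|_2$. Let the players arrive at independent uniform times $U_i\in(0,1)$, and define
\[
X(t)=\sum_iw_i\one\{U_i\le t\},\qquad T=\min\{t\mid X(t)\ge\beta\}.
\]
If $J$ is the player who arrives at time $T$, then $\varphi_i=\PP(J=i)$. We write $X^i$ for the process without player $i$.

The first lemma shows that power is never much more dispersed than the weights of a reduced representation.

\begin{lemma}\label{LEM_SIX}
If $\max_iw_i\le\min\{\beta,1-\beta\}$, then $\|\varphi\|_2\ge\sigma/6$.
\end{lemma}
\begin{proof}
Let $T_i^-$ and $T_i^+$ be the first times $t\ge0$ with $X^i(t)\ge\beta-w_i$ and $X^i(t)\ge\beta$, respectively. They exist because $1-w_i\ge\beta$, and they are independent of $U_i$. The time $T$ is the point of $[T_i^-,T_i^+]$ nearest to $U_i$. Hence $\varphi_i=\E(T_i^+-T_i^-)$, and $\PP(0<|U_i-T|\le s)\le2s$ for every $s>0$.

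Let $\kappa=\E w_J=\ip{\varphi}{w}$, and let $Y_s$ be the weight that arrives in $[T-s,T+s]$. Then $\E Y_s\le\kappa+2s$. Since $\beta-w_i\ge0$, the players other than $i$ who arrive in $[T_i^-,T_i^+]$ have total weight at least $w_i$. Thus $T_i^+-T_i^-\le s$ implies $Y_s\ge w_i$. By Markov's inequality,
\[
w_i\varphi_i\ge\int_0^\infty(w_i-\kappa-2s)_+\,ds=\frac{(w_i-\kappa)_+^2}{4}\ge\frac{w_i^2-2\kappa w_i}{4}.
\]
Summing over $i$ gives $6\kappa\ge\sigma^2$. The claim follows from $\kappa\le\sigma\|\varphi\|_2$.
\end{proof}

The next lemma removes the constant asymptotically.\footnote{It is a Euclidean relative of the theorem of Neyman (1982), which concerns $\|\varphi-w\|_1$. See also Bennett et al.\ (2020) for an approximately affine relation between small weights and Shapley-Shubik indices.}

\begin{lemma}\label{LEM_SS}
Let $b=\beta(1-\beta)$, and consider a sequence of games with $\sigma^2/b\to0$.
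\begin{itemize}
\item[(a)] If $y\ge0$, $\|y\|_2=1$, and $\max_iy_i^2=O(b)$, then $\ip{\varphi}{y}\ge\ip{w}{y}-o(\sigma)$.
\item[(b)] If $b$ is bounded away from zero, then $\|\varphi-w\|_2=o(\sigma)$. In particular, $\mS\sim\sigma^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $y$ be any unit vector, and put
\[
V_t=\frac1{\sqrt b}\sum_iy_i(\one\{U_i\le t\}-t),\qquad Z_t=\frac{X(t)-t}{\sigma\sqrt b}.
\]
The variables $V=V_\beta$ and $Z=Z_\beta$ have mean zero and variance one, and $\E VZ=\ip wy/\sigma$. Conditioning on $U_i$ gives the formula of Owen (1972),
\[
\varphi_i=\int_0^1\PP(\beta-w_i\le X^i(t)<\beta)\,dt=\int_0^1\frac{\E[(\one\{U_i\le t\}-t)\one\{X(t)\ge\beta\}]}{t(1-t)}\,dt.
\]
Substituting $t=\beta-u\sigma\sqrt b$, we obtain
\begin{equation}\label{eq_owen}
\frac{\ip\varphi y}{\sigma}=\int\frac{b}{t(1-t)}\,\E[V_t\one\{Z_t\ge u\}]\,du,
\end{equation}
where the integral is over those $u$ for which $0<t<1$.

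Fix $K$. Uniformly for $|u|\le K$, we have $|t-\beta|=o(b)$. Hence $t(1-t)\sim b$, and both $\E(V_t-V)^2$ and $\E(Z_t-Z)^2$ are at most $|t-\beta|/b=o(1)$. For every $\eta>0$, the indicators $\one\{Z_t\ge u\}$ and $\one\{Z\ge u\}$ therefore differ with probability at most $\PP(|Z-u|\le\eta)+o(1)$. The integral of this bound over $[-K,K]$ is at most $2\eta+o(1)$. By the Cauchy-Schwarz inequality, the part $|u|\le K$ of (\ref{eq_owen}) equals
\[
\int_{-K}^K\E[V\one\{Z\ge u\}]\,du+o(1)=\E VZ^K+o(1),
\]
where $Z^K=\max\{-K,\min\{Z,K\}\}$.

In case (a), $\E V^4\le3+\max_iy_i^2/b=O(1)$. In case (b), $\E Z^4\le3+1/b=O(1)$. In either case, H\"older's inequality gives
\[
|\E VZ-\E VZ^K|\le\E[|VZ|\one\{|Z|>K\}]=O(\PP(|Z|>K)^{1/4})=O(K^{-1/2}).
\]
If $y\ge0$, the integrand in (\ref{eq_owen}) is nonnegative. Discarding the part $|u|>K$ and letting $K\to\infty$ proves (a).

For (b), Hoeffding's inequality shows that either $\{X(t)\ge\beta\}$ or its complement has probability at most $e^{-2(t-\beta)^2/\sigma^2}$. Since $\E V_t=0$ and $\E V_t^2=t(1-t)/b$, the part $|u|>K$ of (\ref{eq_owen}) has absolute value at most
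\[
\frac1\sigma\int_{|t-\beta|>K\sigma\sqrt b}\frac{e^{-(t-\beta)^2/\sigma^2}}{\sqrt{t(1-t)}}\,dt=O\left(\int_{K\sqrt b}^\infty e^{-s^2}ds\right)+o(1).
\]
Here we split the integral at $|t-\beta|=b/2$. Letting $K\to\infty$, we get $\ip{\varphi-w}{y}=o(\sigma)$ for every sequence of unit vectors $y$. This proves (b).
\end{proof}

\subsection{The Banzhaf index}

We represent votes by a uniformly random sign vector $\eps$. A weighted game is then an event $F=\{\ip a\eps\ge\theta\}$, where $a>0$ and $\|a\|_2=1$. Its Banzhaf vector $I$ is given by $I_i=2\E[\eps_i\one_F]=\E[\eps_i(2\cdot\one_F-1)]$, and $\|I\|_2\le1$ by Bessel's inequality.

For large $\theta$, we use the entropy argument for conditioned product measures of Csisz\'ar (1984). We also use the following inequality of Feige (2006): if $Y_1,\dots,Y_n$ are independent and nonnegative with $\E Y_i\le1$, then $\PP(\sum_iY_i<\sum_i\E Y_i+1)\ge1/13$.

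\begin{lemma}\label{LEM_TANH}
Let $0<\theta<\|a\|_1$. Choose $\lambda>0$ so that $g_i=\tanh(\lambda a_i)$ satisfies $\ip ag=\theta$, and let $\PP_\lambda$ be the law of independent signs with means $g_i$. Then $\PP_\lambda(F)\ge1/26$, and the vector $m=\E[\eps\mid F]$, which is proportional to $I$, satisfies
\[
\|m-g\|_2^2\le2\log26+26\|g\|_2.
\]
In particular, $\|m-g\|_2=o(\|g\|_2)$ if $\theta\to\infty$.
\end{lemma}
\begin{proof}
Let $Y_i=a_i(1-\eps_i)$, so that $F=\{\sum_iY_i\le\sum_i\E_\lambda Y_i\}$. Choose $j$ maximizing $\E_\lambda Y_j$. We have $\PP_\lambda(Y_j=0)\ge1/2$. Applying Feige's inequality to $Y_i/\E_\lambda Y_j$, $i\ne j$, gives $\PP_\lambda(F)\ge1/26$.

Let $L=\lambda(\ip a\eps-\theta)$. Then $\E_\lambda L=0$. Since $t\le\sinh t$ for $t\geq0$,
\[
\E_\lambda L^2=\sum_i\frac{(\lambda a_i)^2}{\cosh^2(\lambda a_i)}\le\|g\|_2^2.
\]
Hence $\E_\lambda[L\mid F]\le26\cdot\frac12\E_\lambda|L|\le13\|g\|_2$. The law $\PP(\cdot\mid F)$ has density $e^{-L}\one_F/\E_\lambda[e^{-L}\one_F]$ with respect to $\PP_\lambda$. Since $L\ge0$ on $F$, Jensen's inequality bounds this density by $26\,e^{13\|g\|_2}$. The relative entropy of $\PP(\cdot\mid F)$ with respect to $\PP_\lambda$ is thus at most $\log26+13\|g\|_2$.

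Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. By Pinsker's inequality, this sum is at least $\frac12\|m-g\|_2^2$. The last claim follows from $\|g\|_2\ge\ip ag=\theta$.
\end{proof}

The function $\Gamma$ enters through the next lemma.\footnote{Splitting the weights into a head and an approximately Gaussian tail is a standard method for threshold functions; see O'Donnell and Servedio (2011). Keller and Klein (2019) determine $\|I\|_2$ and $\max_iI_i$ up to constant factors. Here we need the exact constant for $H(I)$.}

\begin{lemma}\label{LEM_BZ}
Consider a sequence of weighted games with weights $w$ and arbitrary quotas. Let $A$ consist of $r$ heaviest players, where $r\to\infty$. If $rH(w_A)\le u+o(1)$ for a constant $u\ge1$, then $r\mB\le\Gamma(u)+o(1)$.
\end{lemma}
\begin{proof}
A heavier player has at least as much Banzhaf power as a lighter one, so $\mB\le H(Bz_A)$ by (H1). Let $a=w_A/\|w_A\|_2$. Conditioning on the votes outside $A$ expresses $Bz_A$ as an average of the vectors $I$ of events $F=\{\ip a\eps\ge\theta\}$ with various $\theta$. The $\ell^1$ norm is additive on nonnegative vectors, and the $\ell^2$ norm is subadditive. It therefore suffices to prove
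\[
\limsup rH(I)\le\Gamma(u)
\]
for every sequence of thresholds with $I\ne0$.

By duality we may assume $\theta\ge0$. The case $\theta=\|a\|_1$ is the unanimity game, where $rH(I)=1$, so assume $\theta<\|a\|_1$. We pass to subsequences freely. Since $\Gamma$ is increasing, we may assume $rH(a)\to u$, that is, $\|a\|_1\sim\sqrt{r/u}$.

If $\theta\to\infty$, then Lemma \ref{LEM_TANH}, (H2), and (H3) give $rH(I)\sim rH(g)\le rH(a)\to u$, and $u\le\Gamma(u)$.

Now suppose that $\theta\to\theta_0<\infty$. Order $a_1\ge a_2\ge\cdots$, and assume $a_i\to\alpha_i$ for every $i$. Let $v=1-\sum_i\alpha_i^2$. Choose $k=o(r)$ such that $\sum_{i\le k}(a_i-\alpha_i)^2\to0$, $\sum_{i>k}\alpha_i^2\to0$, and $a_{k+1}\to0$; any sufficiently slow $k\to\infty$ will do. Call $B=\{k+1,\dots,r\}$ the tail. Then $\|a_B\|_2^2\to v$. Since $\sum_{i\le k}a_i\le\sqrt k$, we also have $\|a_B\|_1\sim\sqrt{r/u}$. The Cauchy-Schwarz inequality gives $v\ge1/u$.

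The head sum $\sum_{i\le k}a_i\eps_i$ converges in $L^2$ to $Q=\sum_i\alpha_i\eps_i$. The tail sum converges in law to a centered normal variable $\zeta$ with variance $v$, independent of $Q$. Let $\gamma$ be the density of $\zeta$, and let $\rho=\E\gamma(\theta_0-Q)>0$.

\medskip\noindent\textbf{The tail.} If $y$ is supported on $B$, $\|y\|_2=O(1)$, and $\max_i|y_i|\to0$, then
\begin{equation}\label{eq_tail}
\ip Iy=2\E[\ip y\eps\one_F]=2\rho\ip ay+o(1).
\end{equation}
Indeed, along subsequences, the tail sum and $\ip y\eps$ converge jointly to a normal pair $(\zeta,\zeta')$ with covariance $c=\lim\ip ay$. The variables $\ip y\eps$ are bounded in $L^2$, and $Q+\zeta$ has no atoms. The expectation therefore tends to
\[
\E[\zeta'\one\{Q+\zeta\ge\theta_0\}]=\frac cv\,\E[\zeta\one\{\zeta\ge\theta_0-Q\}]=c\rho.
\]
For $i\in B$, we have $I_i\le\PP(|\ip a\eps-\theta|\le2a_{k+1})\to0$. Thus (\ref{eq_tail}) applies both to $y=I_B$ and to $y=\one_B/\sqrt r$. These choices give
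\begin{equation}\label{eq_tail2}
\|I_B\|_2^2\le4\rho^2v+o(1),\qquad \|I\|_1^2/r\ge4\rho^2/u-o(1).
\end{equation}

\noindent\textbf{The head.} The distribution function of the tail sum converges uniformly. Hence $\PP(F\mid\eps_1,\dots,\eps_k)$ converges in $L^2$ to $\PP(Q+\zeta\ge\theta_0\mid Q)$. By Bessel's inequality, $\sum_{i\le k}(I_i-I_i^*)^2\to0$, where
\[
I_i^*=\E\int_0^{\alpha_i}\big(\gamma(c_i+t)+\gamma(c_i-t)\big)\,dt,\qquad c_i=\theta_0-Q+\alpha_i\eps_i.
\]
We have $\gamma(c+t)+\gamma(c-t)=2\gamma(c)e^{-t^2/(2v)}\cosh(ct/v)$. For $0\le t\le\alpha_i$, this implies
\[
\gamma(c_i+t)+\gamma(c_i-t)\le e^{(\alpha_i^2-t^2)/(2v)}\big(\gamma(c_i+\alpha_i)+\gamma(c_i-\alpha_i)\big).
\]
The last factor has expectation $2\rho$. Therefore $I_i^*\le2\rho\sqrt v\,G(z_i)$, where $z_i=\alpha_i/\sqrt v$. Since $G(z)/z$ is increasing and $\sum_iz_i^2=1/v-1$,
\[
\sum_i(I_i^*)^2\le4\rho^2v\,G\big(\sqrt{1/v-1}\big)^2.
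\]
Together with (\ref{eq_tail2}), this yields $\limsup rH(I)\le uv\,\Gamma(1/v)$. Since $1/v\le u$, (\ref{eq_gamma}) bounds the right-hand side by $\Gamma(u)$.
\end{proof}

\section{Characterization of the attainable disagreement}\label{SEC_CHAR}

\subsection{Characterization}

We begin with an inequality that holds for any number of players.

\begin{proposition}\label{PROP_144}
In every proper weighted game whose smallest winning coalition has size $r$,
\[
\mD\le\frac1r\le144\,\mS.
\]
\end{proposition}
\begin{proof}
The Deegan-Packel shares sum to one and are at most $1/r$, which gives the first inequality. If there is a dictator, then $r=\mS=1$. Otherwise, take a reduced representation. By Lemma \ref{LEM_SIX} and (\ref{eq_red}), $36\,\mS\ge\sigma^2\ge w(A)^2/r\ge1/(4r)$.
\end{proof}

The following proposition is the main result.

\begin{proposition}\label{PROP_MAIN}
Let $(x,y)\in[0,\infty]^2$. There is a sequence of proper weighted games with
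\[
\mS\to0,\qquad\frac{\mD}{\mS}\to x,\qquad\frac{\mB}{\mS}\to y
\]
if and only if $x\le4$ and $y\le\Psi(x)$.
\end{proposition}
\begin{proof}
We first prove the necessity part. There is nothing to prove if $x=0$, so let $x>0$. The games eventually have no dictator. Take reduced representations $(w,\beta)$, with $r$ and $A$ as in (\ref{eq_red}). By Proposition \ref{PROP_144}, $r\to\infty$ and $1/144\le r\mS\le\mS/\mD$. Passing to a subsequence, we assume that
\[
r\mS\to s\in[1/144,\,1/x]
\]
and that $\beta$ converges. Lemma \ref{LEM_SIX} gives $\sigma^2=O(1/r)$. Hence $\lim\beta\le1/2$ by (\ref{eq_red}).

\medskip\noindent\textbf{Case 1: $\lim\beta>0$.} Lemma \ref{LEM_SS}(b) gives $\mS\sim\sigma^2$. Since $w(A)>1/2$,
\[
1\le rH(w_A)\le4r\sigma^2\to4s\le4/x.
\]
Thus $x\le4$. Lemma \ref{LEM_BZ} and (\ref{eq_gamma}) give $y\le\Gamma(4s)/s\le x\Gamma(4/x)=\Psi(x)$.

\medskip\noindent\textbf{Case 2: $\beta\to0$.} The rule is now close to unanimity, and $\varphi$ need not be close to $w$. We show that $x\le4$ and $y\le4$, which suffices because $\Psi\ge4$.

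We first separate the heavy players from the others. Choose integers $L\to\infty$ with $2^L\beta\to0$, and let $c_j=2^{-j}/r$ for $j=1,\dots,L$. For each $i$, we have $\sum_{j:\,c_j>w_i}w_i/c_j\le2$. Hence some $c\in\{c_1,\dots,c_L\}$ satisfies
\[
\sum_{i\in A:\,w_i<c}w_i\le\frac{2rc}L.
\]
Moreover, $w(N\setminus A)<\beta$ and $\beta/c\le2^L\beta r=o(r)$. Let $C=\{i\mid w_i\ge c\}$ and $h=|C|$. Then
\begin{equation}\label{eq_C}
w(N\setminus C)=o(rc)=o(1),\qquad h\le r+\beta/c=(1+o(1))r.
\end{equation}
We also have $h\ge w(C)^2/\sigma^2$ and $h\ge w(C)/\beta$, so $r=O(h)$ and $1/h=O(\beta)$. Finally, $c\le1/(2r)<\beta$ because $r\beta\ge w(A)>1/2$. We claim that
\begin{equation}\label{eq_half}
\varphi(C)\ge\tfrac12-o(1).
\end{equation}

It suffices to consider subsequences along which $r\beta\to\infty$ or $r\beta=O(1)$. If $r\beta\to\infty$, then $\sigma^2/\beta\to0$. Applying Lemma \ref{LEM_SS}(a) to the vector $\one_C/\sqrt h$ gives $\varphi(C)\ge w(C)-o(\sigma\sqrt h)=1-o(1)$.

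Suppose that $r\beta=O(1)$, and fix $K>1$. Since $\sigma^2\le\max_iw_i\le\beta$, Chebyshev's inequality gives
\[
\PP(T>K\beta)=\PP(X(K\beta)<\beta)\le K/(K-1)^2.
\]
The expected weight of the players outside $C$ who arrive by time $K\beta$ is $K\beta\,w(N\setminus C)=o(c)$. As $K$ is arbitrary, with probability $1-o(1)$ the players outside $C$ who arrive by time $T$ have total weight less than $c$. If this happens and $J\notin C$, then the set of members of $C$ who precede $J$ belongs to
\[
\mathcal A=\{S\subseteq C\mid\beta-c<w(S)<\beta\}.
\]
This family is an antichain, since every member of $C$ has weight at least $c$. It contains neither $\emptyset$ nor $C$.

Condition on the arrival times outside $C$, and let $S\in\mathcal A$. If $J\notin C$ and the members of $C$ who precede $J$ form $S$, then $T$ is the first time $t_S$ at which the weight arriving from outside $C$ reaches $\beta-w(S)$. This event is impossible if no such time exists. Otherwise, its conditional probability is at most
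\[
t_S^{|S|}(1-t_S)^{h-|S|}\le\frac12\binom h{|S|}^{-1}.
\]
To see the inequality, note that for $0<k<h$ the binomial probability $\binom hkt^k(1-t)^{h-k}$ is largest at $t=k/h$. At that value, its two neighbors are $\frac{h-k}{h-k+1}$ and $\frac k{k+1}$ times as large, so it is at most $1/2$. The LYM inequality (Lubell, 1966) states that $\sum_{S\in\mathcal A}\binom h{|S|}^{-1}\le1$ for an antichain. Hence $\PP(J\notin C)\le\frac12+o(1)$, which proves (\ref{eq_half}).

By (\ref{eq_half}), $\mS\ge\varphi(C)^2/h\ge(1-o(1))/(4h)$. By (\ref{eq_C}), $\mD\le1/r\le(1+o(1))/h$. Therefore $x\le4$.

To bound $y$, let $\pi_i$ be the probability that a uniformly random nonblocking coalition contains $i$. The Banzhaf vector is proportional to $(1-2\pi_i)_{i\in N}$, whose entries lie in $[0,1]$. Since $\sum_iw_i\pi_i<\beta$, we have $\pi(C)\le\beta/c=o(h)$. Hence
\[
\mB\le\frac1{\sum_i(1-2\pi_i)}\le\frac1{h-2\pi(C)}=\frac{1+o(1)}h,
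\]
and $y\le4$. This completes the necessity part.

\medskip
We now prove the sufficiency part. The set of attainable limits is closed in $[0,\infty]^2$, and $\Psi(x)\to\infty$ as $x\to0$. It therefore suffices to attain each point with $0<x\le4$ and $0<y<\Psi(x)$. Write $4/x=1+z^2$ with $z\geq0$. For each large integer $\ell$, we build a game in three steps.

\medskip\noindent\textbf{Step 1: senior players.} Choose a positive integer $a=z\sqrt\ell+O(1)$ such that $\ell+a=2D$ is even. The senior players are a leader, player $0$, of weight $a$ and $\ell$ players of weight one. Let $I$ be the Banzhaf vector of the game $[D+1;a,1,\dots,1]$. Let $\phi$ be the standard normal density, and let $\Sigma=\eps_1+\dots+\eps_\ell$. By the central limit theorem,
\[
I_0=\PP(-a<\Sigma\le a)\to2\int_0^z\phi(t)\,dt,\qquad
\sqrt\ell\,I_1=\frac2{\sqrt\ell}\,\E[\Sigma\,\one\{a\eps_0+\Sigma>0\}]\to2\phi(z).
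\]
Hence $\ell H(I)\to1+G(z)^2=\Psi(x)/x>y/x$. For large $\ell$, there is thus $\tau>0$ such that
\[
\frac{\|I\|_2^2}{(\|I\|_1+\tau)^2}=\frac y{x\ell}.
\]
Let $p$ be the probability that the senior players who vote in favor have weight exactly $D$. Since $D\le\ell$, we have $p>0$.

\medskip\noindent\textbf{Step 2: small players.} Keep $\ell$ fixed. The sum of the Banzhaf indices of the $k$-out-of-$n$ game is $f_n(k)=n\binom{n-1}{k-1}2^{1-n}$. As $k$ runs from $n/2$ to $n/2+n^{2/3}$, this sum falls from order $\sqrt n$ to $o(1)$, and the consecutive ratios $(n-k)/k$ tend to one uniformly. We can therefore choose $k=k(n)$ in this range with $f_n(k)\to\tau/p$. Since this limit is finite, $(k-n/2)/\sqrt n\to\infty$.

Add $n$ small players with a common irrational weight $\omega$ such that $(k-1)\omega<D<k\omega$, and set the quota at $2D$. Then $n\omega\to2D$, and $n\omega<2D$ for large $n$. Under fair coins, the weight of the small players in favor lies in $(D-1,D)$ with probability tending to one. Hence the Banzhaf indices of the senior players tend to $I$.

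If the senior players in favor have weight $D$, the small players face the $k$-out-of-$n$ game. For any other senior weight, the required fraction of small players stays away from $1/2$, and their swing probabilities are exponentially small. Their Banzhaf indices thus have sum tending to $\tau$ and sum of squares tending to zero.\footnote{The sensitivity of the Banzhaf index to such ties in the presence of many small players goes back to Dubey and Shapley (1979).} Consequently, $\mB\to y/(x\ell)$ as $n\to\infty$.

\medskip\noindent\textbf{Step 3: tie-breakers.} Keep $\ell$ and $n$ fixed. Since $\omega$ is irrational, the only coalition of weight exactly $2D$ is the coalition of all senior players. Add $m$ tie-breakers of weight $\eta>0$, where $m\eta$ is smaller than the distance from $2D$ to every other coalition weight of Step 2. In particular, $m\eta<\min\{1,2D-n\omega\}$. Raise the quota to $2D+\eta$. The total weight is less than $4D$, so the game is proper.

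The only change in the rule is that the senior players, when no small player supports them, now need one tie-breaker. Hence exactly $m$ minimal winning coalitions contain a tie-breaker, and each consists of that player and the $\ell+1$ senior players. The number of other minimal winning coalitions does not depend on $m$. Therefore $\mD\to(\ell+1)/(\ell+2)^2$ as $m\to\infty$. The Banzhaf index of each earlier player changes by at most $2^{-m}$, and those of the tie-breakers sum to at most $m2^{1-m}$. Thus $\mB$ tends to its value in Step 2.

\medskip
Now let $\ell\to\infty$, with $n$ and then $m$ chosen sufficiently large for each $\ell$. We obtain $\mD\sim1/\ell$ and $\mB\sim y/(x\ell)$. The total weight is asymptotic to $2\ell$, the sum of squared weights is asymptotic to $(1+z^2)\ell$, and the relative quota tends to $1/2$. Lemma \ref{LEM_SS}(b) gives
\[
\mS\sim\frac{1+z^2}{4\ell}=\frac1{x\ell}.
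\]
Hence the two ratios tend to $x$ and $y$.
\end{proof}

Proposition \ref{PROP_MAIN} implies that for every $\eta>0$ there is $\delta>0$ such that $\mD\le(4+\eta)\mS$ in every proper weighted game with $\mS<\delta$. The number $4$ cannot be lowered.

Table \ref{TBL_PSI} illustrates the tradeoff. For example, if the Deegan-Packel and Shapley-Shubik measures agree in the limit, the Banzhaf measure can exceed them by a factor of about $27.5$, and by no more. The boundary is attained by games with a single leader, a group of equal players who together with the leader hold half of the weight, and many much smaller players.

\begin{table}[htbp]
\centering
\caption{The largest limit of $\mB/\mS$ given the limit $x$ of $\mD/\mS$}\label{TBL_PSI}
\begin{tabular}{c|cccccc}
\hline
$x$&0&0.5&1&2&3&4\\
\hline
$\Psi(x)$&$\infty$&848&27.5&5.98&4.25&4\\
\hline
\end{tabular}
\end{table}

Both propositions remain true when the Deegan-Packel index is replaced by the Holler index, which is proportional to the number of minimal winning coalitions containing a player. Its shares are also at most $1/r$, and its HH index has the same limit in Step 3. No other property of $DP$ was used.

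\subsection{The role of the assumptions}

The following games show that $\mD/\mS$ is unbounded if either assumption on the game is dropped.
\begin{itemize}
\item Without properness: Take quota one, $n$ players of weight one, one player of weight $1-\eta$, and $m$ players of weight $\eta<1/m$. As $m\to\infty$, we have $\mD\to1/4$ and $\mS\to1/(n+1)$.

\item Without weights: Take disjoint groups $N_1,N_2,N_3$ of sizes $k$, $2n+1$, and $m$. A minimal winning coalition consists either of $N_1$ and one member of $N_3$, or of one member of $N_1$ and $n+1$ members of $N_2$. Any two of these coalitions intersect, so the game is proper. Let $m\to\infty$ and then $n\to\infty$. Then $\mD\to k/(k+1)^2$. In the limit, the pivot belongs to $N_1$ exactly when all members of $N_1$ arrive on the same side of time $1/2$. Hence $\mS\to4^{1-k}/k$.
\end{itemize}

\section{Games with comparable weights and the UNSC}\label{SEC_APL}

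The UNSC is the proper weighted game with quota $39$, five players of weight $7$, and ten players of weight $1$. Its three measures are
\[
\mD\approx0.0815,\qquad\mB\approx0.1421,\qquad\mS\approx0.1926.
\]
By Proposition \ref{PROP_MAIN}, each of the six strict orders of the measures occurs in some proper weighted game. The games constructed there, however, have weights of very different sizes. The next proposition shows that when the weights are comparable, the order found in the UNSC holds asymptotically for every proper rule.

\begin{proposition}\label{PROP_ORDER}
Fix $R\ge1$. For every sequence of proper weighted games with $n\to\infty$ players and weights in $[1,R]$,
\[
\mD\le(1+o(1))\mB\qquad\text{and}\qquad\mB\le(1+o(1))\mS.
\]
\end{proposition}
\begin{proof}
All three measures equal $1/n$ in the unanimity game, so we exclude it. Write the game as $F=\{\ip a\eps\ge\theta\}$, where $a=w/\|w\|_2$ and $\theta$ is the least value of $\ip a\eps$ on $F$. Every $a_i$ has order $n^{-1/2}$, and properness gives $0<\theta<\|a\|_1$. Let $\lambda$, $g$, and $\PP_\lambda$ be as in Lemma \ref{LEM_TANH}. By (H2), $H(g)\le H(a)=O(1/n)$. We compare each measure with $H(g)$, passing to subsequences as needed.

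\medskip\noindent\textbf{Banzhaf.} If $\theta\to\infty$, then $\mB\sim H(g)$ by Lemma \ref{LEM_TANH} and (H3). If $\theta$ converges, then $\ip ag=\theta$ forces $\lambda\max_ia_i\to0$, so $H(g)\sim H(a)$. In this case (\ref{eq_tail}) holds with an empty head. Taking $y=I-2\rho a$ gives $\|I-2\rho a\|_2\to0$. Hence $\mB\sim H(g)$ again.

\medskip\noindent\textbf{Shapley-Shubik.} The relative quota is $\frac12+\theta/(2\|a\|_1)$. If it stays away from one, Lemma \ref{LEM_SS}(b) gives $\mS\sim H(a)\ge H(g)$. If it tends to one, then $\sum_i(1-g_i)=o(n)$, so $H(g)\sim1/n\le\mS$.

\medskip\noindent\textbf{Deegan-Packel.} Let $a_*=\min_ia_i$. Since a coalition other than $N$ wins,
\[
2a_*\le\|a\|_1-\theta=\sum_ia_i(1-g_i)\le2\|a\|_1e^{-2\lambda a_*}.
\]
Thus $\lambda=O(\sqrt n\log n)$. Lemma \ref{LEM_TANH} and Chebyshev's inequality give
\[
\PP_\lambda(\theta\le\ip a\eps\le\theta+6)\ge\tfrac1{26}-\tfrac1{36}.
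\]
For large $n$, this event contains all minimal winning coalitions. The $\PP_\lambda$-probabilities of any two coalitions in it differ by a factor of at most $e^{6\lambda}=e^{o(n)}$. Each coalition in it becomes minimal winning after $O(\sqrt n)$ players are deleted, so it contains at most $n^{O(\sqrt n)}|M(W)|$ coalitions. Hence the uniform distribution $\nu$ on $M(W)$ satisfies $\nu\le e^{o(n)}\PP_\lambda$.

Let $p_i=(1+g_i)/2$. By Hoeffding's inequality, for any sequence of sets $B\subseteq N$, we have $(|S\cap B|-p(B))/n\to0$ in probability when $S$ is drawn from $\nu$. Let $\pi_i=\nu(i\in S)$. Taking $B=\{i\mid\pi_i>p_i\}$ and its complement gives $\|\pi-p\|_1=o(n)$, and hence $\|\pi-p\|_2=o(\sqrt n)$. Taking $B=N$, and using $|S|\ge n/(2R)$ for winning $S$, gives $DP_i=\pi_i/p(N)+o(1/n)$ uniformly in $i$. By (H3) and (H2), $\mD\sim H(p)\le H(g)$.
\end{proof}

The proof indicates where the order comes from. When the quota stays away from unanimity, Shapley-Shubik power follows the weights. Banzhaf power follows their concave transform $g$. Deegan-Packel power follows $1+g$, which adds an equal share for every player.

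\section{Conclusion}\label{SEC_CONC}

We have determined the limiting range of disagreement among the Shapley-Shubik, Banzhaf, and Deegan-Packel concentration measures in proper weighted games with $\mS\to0$. In particular, the measure of Abe (2026) provides one-sided evidence on this class. A high value of $\mD$ guarantees a value of $\mS$ of at least the same order, whereas a low value gives no corresponding upper bound.

Two questions remain. The constant $144$ in Proposition \ref{PROP_144} is unlikely to be optimal, and we do not know whether $\mD\le4\mS$ holds in every proper weighted game. It would also be useful to know how fast the ratio between the largest and the smallest weight may grow before the order in Proposition \ref{PROP_ORDER} fails.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abe, T. (2026). Measuring concentration of power in approval voting games. arXiv:2606.05655.
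\item Bennett, H., De, A., Servedio, R. A., and Vlatakis-Gkaragkounis, E.-V. (2020). Reconstructing weighted voting schemes from partial information about their power indices. arXiv:2007.09599.
\item Csisz\'ar, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. \emph{Annals of Probability} 12, 768--793.
\item Diffo Lambo, L., and Moulen, J. (2002). Ordinal equivalence of power notions in voting games. \emph{Theory and Decision} 53, 313--325.
\item Dubey, P., and Shapley, L. S. (1979). Mathematical properties of the Banzhaf power index. \emph{Mathematics of Operations Research} 4, 99--131.
\item Dumont, P., and Caulier, J.-F. (2005). The effective number of relevant parties: How voting power improves Laakso-Taagepera's index. MPRA Paper 17846.
\item Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM Journal on Computing} 35, 964--984.
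\item Gafni, Y., Lavi, R., and Tennenholtz, M. (2021). Worst-case bounds on power vs.\ proportion in weighted voting games with application to false-name manipulation. \emph{Journal of Artificial Intelligence Research} 72, 99--135.
\item Keller, N., and Klein, O. (2019). Biased halfspaces, noise sensitivity, and local Chernoff inequalities. \emph{Discrete Analysis}; arXiv:1710.07429.
\item Kurz, S. (2018). Approximating power by weights. arXiv:1802.00497.
\item Lubell, D. (1966). A short proof of Sperner's lemma. \emph{Journal of Combinatorial Theory} 1, 299.
\item Neyman, A. (1982). Renewal theory for sampling without replacement. \emph{Annals of Probability} 10, 464--481.
\item O'Donnell, R., and Servedio, R. A. (2011). The Chow parameters problem. \emph{SIAM Journal on Computing} 40, 165--199.
\item Owen, G. (1972). Multilinear extensions of games. \emph{Management Science} 18, P64--P79.
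\item Petr\'oczy, D. G., and Csat\'o, L. (2024). Voting power in the Council of the European Union: A comprehensive sensitivity analysis. arXiv:2312.16878.
\item Saari, D. G., and Sieberg, K. K. (2001). Some surprising properties of power indices. \emph{Games and Economic Behavior} 36, 241--263.
\end{list}
}

\end{document}
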